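# Hellinger distance and the stability of Studený's axiom of conditional independence

Claude

*Autonomous unpublished manuscript*

Studený derived his axiom of conditional independence from an identity between conditional mutual informations. This identity is shown to remain true, up to the factor 8, when every term is replaced by the squared Hellinger distance from the corresponding conditional product. The state spaces may be any standard Borel spaces, and no information is assumed finite. It suffices that one of four specified pairs of variables has a law absolutely continuous with respect to the product of its marginals. Under this hypothesis, errors $\varepsilon$ in total variation in the premises of the axiom cause errors at most $8\sqrt\varepsilon$ in its conclusions. The exponent is optimal, the factor in the Hellinger estimate cannot be less than 4, and the hypothesis cannot be dropped. For measures dominated by the product of their one-dimensional marginals, a similar estimate is derived from every valid linear inequality between conditional mutual informations.

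## Introduction

The subject of this paper is approximate conditional independence. We write $\langle A,B|C\rangle$ for the statement that the groups of variables $A$ and $B$ are independent given $C$, and $I(t)$ for the conditional mutual information belonging to such a triplet $t$. For disjoint groups $A,B,C,D$ put

$$L=\{\langle A,B|CD\rangle,\ \langle C,D|A\rangle,\ \langle C,D|B\rangle,\ \langle A,B|\emptyset\rangle\},$$

$$R=\{\langle C,D|AB\rangle,\ \langle A,B|C\rangle,\ \langle A,B|D\rangle,\ \langle C,D|\emptyset\rangle\}.$$

Studený [12] expressed $I(t)$ by means of multiinformation and obtained, when the latter is finite,

$$\sum_{t\in L}I(t)=\sum_{t\in R}I(t).\tag{1}$$

Hence all statements of $L$ hold iff all statements of $R$ hold. This is his axiom (A.3), which refuted Pearl's completeness conjecture for conditional independence relations (CIR's).

Much is now known about exact implications on finite spaces. CIR's have no finite axiomatization [13], those of four variables were determined by Matúš [10], and the implication problem is undecidable (Li [9], Kühne and Yashfe [8]). The method of [12] grew into the calculus of structural imsets [14], developed for measures with finite multiinformation.

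The closest work on approximate implications is that of Kenig and Suciu [6] and of Kaced and Romashchenko [5], where errors are measured by information. But a measure can be very near to conditional independence while $I(t)$ is large or infinite. If the statements of $L$ hold within $\varepsilon$ in total variation, then (1) and the continuity estimates for entropy give for $R$ an error of order $\sqrt{\varepsilon\ln(k/\varepsilon)}$, where $k$ is the number of states. For some valid axioms a dependence on $k$ is unavoidable (Remark 2). Hellinger estimates free of $k$ were proved for Bayesian networks by Daskalakis and Pan [2].

Our main result, Proposition 1, removes from (A.3) both the dependence on the state spaces and the assumption of finite information. Let $h(t)$ be the squared Hellinger distance from the conditional product. For every probability measure on a product of standard Borel spaces we prove

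$$\sum_{t\in R}h(t)\le 8\sum_{t\in L}h(t)+5\pi ,$$

and the same with $L$ and $R$ exchanged. Here $\pi$ is at most the mass of the singular part of $P^{AC}$ with respect to $P^A\times P^C$, and likewise for the pairs $AD$, $BC$, $BD$. So $\pi=0$ if there is a joint density, or if just one of the four groups is discrete.

Section 1 contains definitions and two elementary inequalities. Section 2 gives a chain rule for densities that is valid also for singular measures. The main result is proved in Section 3. Section 4 treats arbitrary linear information inequalities, including those of non-Shannon type such as [16]. Section 5 shows in which respects the estimates cannot be improved. The last section draws the consequences for CIR's.

## 1. Basic definitions and auxiliary inequalities

Let $N$ be a finite set and $P$ a probability measure on $X_N=\prod_{i\in N}X_i$. Except in Consequence 2, the spaces $X_i$ are standard Borel. The marginal on $X_J$ is denoted by $P^J$, expectation under $P$ by $\mathsf E$, and unions of subsets of $N$ by juxtaposition. The measure formed by a measure $Q$ and a kernel $K$ is $Q*K$. Relative entropy is $H(\cdot,\cdot)$, and the multiinformation is $M(P^J)=H(P^J,\prod_{i\in J}P^i)$. We call $P$ *marginally continuous* if $P\ll\prod_iP^i$.

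For a triplet $t=\langle A,B|C\rangle$ of disjoint subsets of $N$, the *conditional product* is

$$P_t(dx_A,dx_B,dx_C)=P(dx_A|x_C)\,P(dx_B|x_C)\,P^C(dx_C).$$

The triplet *holds* if $P_t=P^{ABC}$. The CIR of $P$ is the set of triplets that hold. We put $I(t)=H(P^{ABC},P_t)$.

For a real set function $m$ let

$$\Delta_tm=m(ABC)+m(C)-m(AC)-m(BC).$$

The function $m$ is *supermodular* if all $\Delta_tm\ge0$. If $M(P)<\infty$, then $I(t)=\Delta_tm$ for $m(J)=M(P^J)$ [12, Proposition 4].

*Definition 1.* Let $P_t=w_t\cdot P^{ABC}+\nu_t$, with $\nu_t$ singular to $P^{ABC}$, be the Lebesgue decomposition. We regard $w_t$ as a finite nonnegative function on $X_N$ and also write it as $w(A,B|C)$, omitting an empty $C$. For $0<\alpha<1$ put

$$h_\alpha(t)=1-\mathsf E\,w_t^{1-\alpha},\qquad h(t)=h_{1/2}(t),\qquad v(t)=\sup_F|P^{ABC}(F)-P_t(F)|.$$

In terms of densities $p,q$ of $P^{ABC},P_t$ with respect to a common measure, $h_\alpha(t)=1-\int p^\alpha q^{1-\alpha}$. Thus $h(t)$ is the squared Hellinger distance, and each $h_\alpha(t)$ vanishes iff $t$ holds. We use the standard relations

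$$\mathsf E\,w_t\le1,\qquad I(t)=\mathsf E(-\ln w_t),\qquad h(t)\le v(t)\le\sqrt{2h(t)}.\tag{2}$$

The number $P\{w_t=0\}$ is the mass of the part of $P^{ABC}$ singular to $P_t$.

If $\frac12\le\alpha<1$ and $x_t=w_t^{1-\alpha}$, then $\mathsf E\,x_t^2\le1$ by Jensen's inequality. Therefore

$$\mathsf E(1-x_t)=h_\alpha(t),\qquad \mathsf E(1-x_t)^2\le2h_\alpha(t).\tag{3}$$

*Lemma 1.* Let $x_1,\dots,x_n\ge0$.

a) If $n=4$, then

$$4\big(1-(x_1x_2x_3x_4)^{1/4}\big)\le\sum(1-x_i)+\tfrac72\sum(1-x_i)^2 .$$

b) If $\theta_i>0$ and $\sum\theta_i\le1$, then

$$1-\prod x_i^{\theta_i}\le\sum\theta_i(1-x_i)+6\sum(1-x_i)^2 .$$

*Proof.* a) Let $\mu$ and $\gamma$ be the arithmetic and geometric means of the $x_i$. Put $V=\frac14\sum x_i^2-\mu^2$ and $y=\mu-\gamma\in[0,\mu]$. The claim reads $y\le\frac72\big(V+(1-\mu)^2\big)$.

Kober's inequality [7] states that for nonnegative $z_1,\dots,z_n$,

$$\sum z_i-n\Big(\prod z_i\Big)^{1/n}\le\sum_{i<j}(\sqrt{z_i}-\sqrt{z_j})^2 .$$

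With $z_i=x_i^2$ it gives $\mu^2-\gamma^2\le3V$, so $V\ge y\mu/3$. It remains to check that

$$\tfrac76\,y\mu+\tfrac72(1-\mu)^2-y\ge0 .$$

The left side is affine in $y$ and nonnegative for $y=0$. For $y=\mu$ it equals $\frac{14}3\mu^2-8\mu+\frac72$, whose discriminant is negative.

b) Let $\rho=\max|1-x_i|$. If $\rho\ge\frac12$, the right side is at least $6\rho^2-\rho\ge1$. Otherwise use $\prod x_i^{\theta_i}\ge1+\sum\theta_i\ln x_i$ and

$$\ln x_i\ge1-1/x_i\ge(x_i-1)-2(x_i-1)^2 .\qquad\blacksquare$$

## 2. The density of the conditional product

For absolutely continuous measures the next lemma is the classical chain rule for information densities (see [11]). We need it without that assumption.

*Lemma 2.* For disjoint $A,B,C,D\subset N$ it holds $P$-a.s. that

$$w(A,BD|C)=w(A,B|C)\,w(A,D|BC).$$

*Proof.* Put $r=\langle A,B|C\rangle$, $s=\langle A,D|BC\rangle$ and $t=\langle A,BD|C\rangle$. Let $K$ be a regular conditional distribution of $x_D$ given $x_{BC}$. Then $P_t=P_r*K$ and $P_s=P^{ABC}*K$. Hence

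$$P_t=w_r\cdot P_s+\nu_r*K=w_rw_s\cdot P^{ABCD}+w_r\cdot\nu_s+\nu_r*K .$$

The measure $w_r\cdot\nu_s$ is singular to $P^{ABCD}$. So is $\nu_r*K$: if $\nu_r$ is carried by a $P^{ABC}$-null set $Z$, then $\nu_r*K$ is carried by $Z\times X_D$. The claim follows from the uniqueness of the Lebesgue decomposition. ∎

*Lemma 3.* Let $N_1,\dots,N_l$ be a partition of $N$ such that $P\ll Q=\prod_jP^{N_j}$, and let $f_J=dP^J/dQ^J$. For $t=\langle A,B|C\rangle$ put $t_j=\langle A\cap N_j,B\cap N_j|C\cap N_j\rangle$. Then $P$-a.s.

$$w_t=\frac{f_{AC}\,f_{BC}}{f_{ABC}\,f_C}\prod_jw_{t_j}.\tag{4}$$

*Proof.* All $f_J$ are positive and finite $P$-a.s. For $P^C$-almost all $x_C$ we have $P(dx_A|x_C)=(f_{AC}/f_C)\,Q(dx_A|x_C)$, and similarly for $B$. So $P_t=(f_{AC}f_{BC}/f_C)\cdot Q_t$, the quotient being taken as zero where $f_C=0$.

Further, $Q_t=\prod_jP_{t_j}$. This is the sum of $(\prod_jw_{t_j})\cdot Q^{ABC}$ and a measure singular to $Q^{ABC}$, hence also to $P^{ABC}$. Since $P^{ABC}=f_{ABC}\cdot Q^{ABC}$, formula (4) follows. ∎

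## 3. The Hellinger form of Studený's identity

Fix disjoint $A,B,C,D\subset N$, and let $L$ and $R$ be as in the Introduction.

*Definition 2.* A *cross triplet* is a triplet $\langle E,F|G\rangle$ in which $E$ is $A$ or $B$, $F$ is $C$ or $D$, and $G$ is the union of none, one or both of the other two sets. Put

$$\pi=P\{w_t=0\text{ for all sixteen cross triplets }t\}.$$

In particular $\pi=0$ if $P^{AC}\ll P^A\times P^C$, or if the same holds for one of the pairs $AD$, $BC$, $BD$. This is automatic when one of $X_A,X_B,X_C,X_D$ is countable.

**Proposition 1.** *For every probability measure $P$ on a product of standard Borel spaces and every $\alpha\in[\frac12,1)$,*

$$\sum_{t\in R}h_\alpha(t)\le8\sum_{t\in L}h_\alpha(t)+5\pi,\qquad \sum_{t\in L}h_\alpha(t)\le8\sum_{t\in R}h_\alpha(t)+5\pi .\tag{5}$$

*If $\pi=0$, then also (1) holds as an equality in $[0,\infty]$.*

*Proof.* Expand each of $w(C,AD)$, $w(A,BC|D)$, $w(C,AD|B)$, $w(A,BC)$ in two ways by Lemma 2. Almost surely,

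$$\begin{aligned}
w(A,C)\;w(C,D|A)&=w(C,D)\;w(A,C|D),\\
w(A,C|D)\;w(A,B|CD)&=w(A,B|D)\;w(A,C|BD),\\
w(A,C|BD)\;w(C,D|B)&=w(C,D|AB)\;w(A,C|B),\\
w(A,C|B)\;w(A,B)&=w(A,B|C)\;w(A,C).
\end{aligned}$$

Apply these four equations in cyclic order, starting with any one of them. Without any division we get

$$w(A,C|G)\prod_{t\in L}w_t=w(A,C|G)\prod_{t\in R}w_t\qquad\text{for }G=\emptyset,\ D,\ BD,\ B .$$

The two products are unchanged by exchanging $A$ with $B$ or $C$ with $D$. So the same equation holds with any cross triplet in front. Let $Z$ be the event in Definition 2. Then

$$\prod_{t\in L}w_t=\prod_{t\in R}w_t\qquad\text{a.s. outside }Z.\tag{6}$$

Each function $-\ln w_t$ is bounded below by the integrable function $1-w_t$. If $\pi=0$, we may therefore take logarithms in (6) and integrate, which gives (1).

Now put $x_t=w_t^{1-\alpha}$ and

$$\Psi=\sum_{t\in L}\Big((1-x_t)+\tfrac72(1-x_t)^2\Big).$$

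Outside $Z$, the inequality between arithmetic and geometric means, (6) and Lemma 1a give

$$\sum_{t\in R}(1-x_t)\le4\Big(1-\prod_{t\in R}x_t^{1/4}\Big)=4\Big(1-\prod_{t\in L}x_t^{1/4}\Big)\le\Psi .$$

On $Z$ the left side is at most 4, while $\Psi\ge-\frac27$ everywhere. Thus $\sum_{t\in R}(1-x_t)\le\Psi+5\cdot1_Z$ almost surely. By (3), $\mathsf E\Psi\le8\sum_{t\in L}h_\alpha(t)$, and the first inequality in (5) follows.

Exchanging $(A,B)$ with $(C,D)$ exchanges $L$ with $R$ and preserves $\pi$. This gives the second inequality. ∎

## 4. Other information inequalities

Let $\mathcal S$ and $\mathcal T$ be sets of triplets over $N$, and consider an inequality

$$\sum_{s\in\mathcal S}a_sI(s)\le\sum_{t\in\mathcal T}b_tI(t),\qquad a_s,b_t>0 .\tag{7}$$

Put $\sigma=\sum a_s+\sum b_t$.

*Definition 3.* The inequality (7) is *valid* if it holds for all probability measures on products of finite spaces. It is *of Shannon type* if $\sum a_s\Delta_sm\le\sum b_t\Delta_tm$ for every supermodular $m$.

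**Proposition 2.** *The estimate*

$$\sum_{s\in\mathcal S}a_sh_\alpha(s)\le K\sum_{t\in\mathcal T}h_\alpha(t)\qquad\text{for all }\alpha\in[\tfrac12,1)\tag{8}$$

*holds in each of the following cases.*

a) *The inequality (7) is valid and $P$ is marginally continuous. Here one can take $K=37\sigma$.*

b) *The inequality (7) is of Shannon type and $P\ll\prod_jP^{N_j}$ for a partition of $N$ into sets $N_j$ with at most three elements. Here $K$ depends only on (7).*

In case b) the marginals $P^{N_j}$ are arbitrary.

*Proof.* In both cases we shall find a number $\kappa>0$, depending only on (7), and a function $u\ge0$ such that

$$\mathsf E\,u\le1,\qquad\prod_{t\in\mathcal T}w_t^{b_t}=u^\kappa\prod_{s\in\mathcal S}w_s^{a_s}\quad\text{a.s.}\tag{9}$$

We first show that this suffices. Put $\Lambda=\kappa+\sigma$, $x_t=w_t^{1-\alpha}$ and $z=u^{1-\alpha}$, so that $\mathsf Ez\le1$. The weighted inequality of means, with the remaining weight placed on the number 1, gives

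$$\prod_{\mathcal T}x_t^{b_t/\Lambda}=z^{\kappa/\Lambda}\prod_{\mathcal S}x_s^{a_s/\Lambda}\le1+\frac\kappa\Lambda(z-1)-\sum_{\mathcal S}\frac{a_s}\Lambda(1-x_s).$$

Integrating, and then using Lemma 1b and (3), we obtain

$$\sum_{\mathcal S}a_sh_\alpha(s)\le\Lambda\,\mathsf E\Big(1-\prod_{\mathcal T}x_t^{b_t/\Lambda}\Big)\le\sum_{\mathcal T}(b_t+12\Lambda)\,h_\alpha(t).$$

So (8) holds with $K=13\sigma+12\kappa$.

a) We use the Gibbs variational principle, as in the duality between entropy inequalities and Brascamp–Lieb inequalities [1]. Define coefficients $c_J$ by

$$\sum b_t\Delta_tm-\sum a_s\Delta_sm=\sum_{J\subset N}c_J\,m(J).$$

Then $\sum_{J\ni i}c_J=0$ for each $i\in N$, and the positive $c_J$ add up to at most $\kappa=2\sigma$.

Relative entropy is the limit of its values on an increasing generating sequence of finite algebras [11]. Hence the validity of (7) gives $\sum c_JM(\tilde P^J)\ge0$ for every probability measure $\tilde P$ on $X_N$ with finite multiinformation.

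Apply Lemma 3 to the partition into singletons, for which all $w_{t_j}=1$. Put $F=\sum c_J\ln f_J$ and $u=e^{-F/\kappa}$. The equation in (9) then follows from (4).

To bound $\mathsf Eu$, let $\Omega_k$ be the set where $|\ln f_J|\le k$ for all $J$, and let $z_k=\mathsf E(u1_{\Omega_k})$. For large $k$ we have $z_k>0$, and we put $\tilde P=z_k^{-1}u1_{\Omega_k}\cdot P$. This density is bounded, so all terms are finite in the formula

$$M(\tilde P^J)=H(\tilde P^J,P^J)+\int\ln f_J\,d\tilde P-\sum_{i\in J}H(\tilde P^i,P^i).$$

Multiply by $c_J$ and add. The last terms cancel, and $0\le H(\tilde P^J,P^J)\le H(\tilde P,P)$. Therefore

$$0\le\sum c_JM(\tilde P^J)\le\kappa H(\tilde P,P)+\int F\,d\tilde P=-\kappa\ln z_k .$$

So $z_k\le1$, and $\mathsf Eu\le1$ by monotone convergence.

b) By Farkas' lemma there are triplets $r$ and numbers $d_r>0$ such that

$$\sum b_t\Delta_t=\sum a_s\Delta_s+\sum d_r\Delta_r\tag{10}$$

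as functionals on real set functions. Fix a point of $X_N$ at which all the equations of Lemmas 2 and 3 hold and $0<f_J<\infty$ for all $J$. Put $\varphi(t)=-\ln w_t\in(-\infty,\infty]$. We claim that there are real set functions $m_k$ with $\Delta_tm_k\to\varphi(t)$ for every triplet $t$.

First consider the triplets inside a block $\{1,2,3\}$. For a pair $e=\{i,j\}$ with remaining element $l$, put $p_e=\varphi\langle i,j|\emptyset\rangle$ and $q_e=\varphi\langle i,j|l\rangle$. Lemma 2 gives $p_e+q_{e'}=p_{e'}+q_e$ for any two pairs. We choose real numbers $p_e^k$ and $\tau^k$ with $p_e^k\to p_e$ and $p_e^k+\tau^k\to q_e$, as follows.

- Suppose that $p_{e_0}$ and $q_{e_0}$ are both finite for some $e_0$, and let $\tau=q_{e_0}-p_{e_0}$. Then $q_e=p_e+\tau$ for all $e$. Take $p_e^k=\min(p_e,k)$ and $\tau^k=\tau$.
- Suppose that this fails but some $p_{e_0}$ is finite. Then all $q_e$ are infinite. Take $p_e^k=\min(p_e,k)$ and $\tau^k=k$.
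- If all $p_e$ are infinite, take $p_e^k=\min(q_e,k)+k$ and $\tau^k=-k$.

Consider the set function with value 0 on sets of at most one element, $p_e^k$ on each pair $e$, and $\tau^k+\sum_ep_e^k$ on the whole block. It has the required limits. For the triplets $\langle i,jl|\emptyset\rangle$ this follows from Lemma 2. On a block with two elements take the value $\min(p_e,k)$, and on a singleton take 0.

Denote the function so obtained on $N_j$ by $m_k^j$. By (4), the functions

$$m_k(J)=\ln f_J+\sum_jm_k^j(J\cap N_j)$$

prove the claim.

Apply (10) to $m_k$ and pass to the limit in $(-\infty,\infty]$. This gives

$$\prod w_t^{b_t}=\prod w_s^{a_s}\prod w_r^{d_r}.$$

Take $\kappa=1+\sum d_r$ and $u=\prod w_r^{d_r/\kappa}$. Then $\mathsf Eu\le1$ by (2) and the inequality of means, so (9) holds. ∎

## 5. Limits of the estimates

In this section $A,B,C,D$ are single variables $a,b,c,d$. On finite spaces, let $p$ and $q$ be the probability functions of the marginal and of the conditional product belonging to $t$. The power divergences are

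$$D_\alpha(t)=\frac{\sum_{q>0}p^\alpha q^{1-\alpha}-1}{\alpha(\alpha-1)}\quad(\alpha\ne0,1),\qquad D_1(t)=H(p,q),\qquad D_0(t)=H(q,p).$$

For $0<\alpha<1$, $D_\alpha$ is a constant multiple of $h_\alpha$. Binary examples with rare events, like those below, were used for related purposes in [5].

**Proposition 3.** *Consider measures on finite spaces only.*

a) *The factor 8 in (5) cannot be replaced by a number less than 4.*

b) *No estimate $v\langle c,d|\emptyset\rangle\le K\big(\sum_Lv(t)\big)^\beta$ with $\beta>\frac12$ holds for all binary variables.*

c) *A constant $K_\alpha$ such that $\sum_RD_\alpha(t)\le K_\alpha\sum_LD_\alpha(t)$ for all measures exists iff $0<\alpha\le1$. For the other $\alpha$ there is none even for binary variables.*

*Proof.* Let $0<\delta<\frac14$, and let $a,b$ be independent bits, each equal to 1 with probability $\delta$. If $a=1$ or $b=1$, put $c=d=1$. If $a=b=0$, let $(c,d)$ take each of the values $00,01,10$ with probability $1/(4-4\delta)$, and the value $11$ otherwise.

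Given $a=0$ the pair $(c,d)$ is uniform, and given $a=1$ it is constant. The same is true for $b$. So the following triplets hold:

$$\langle a,b|\emptyset\rangle,\qquad\langle c,d|a\rangle,\qquad\langle c,d|b\rangle .\tag{11}$$

Direct computation gives

$$v\langle a,b|cd\rangle=\frac{6\delta^2(1-\delta)}{1+3\delta},\qquad v\langle c,d|\emptyset\rangle=\frac{\delta(1-\delta)}2 .$$

Letting $\delta\to0$ proves b).

The other three triplets of $R$ also fail, as one sees by conditioning on $c=1$, on $d=1$ and on $a=b=0$. The quantity $1-h_\alpha(t)$ is multiplicative over independent copies. For $n$ copies of the example we therefore have $\sum_Rh_\alpha\to4$ and $\sum_Lh_\alpha\le1$. This proves a).

We turn to c). The range $\frac12\le\alpha\le1$ is covered by Proposition 1. The function $\alpha\mapsto h_\alpha(t)$ is concave and nonnegative on $(0,1)$. So for $0<\alpha<\frac12$ we have $2\alpha h\le h_\alpha\le2(1-\alpha)h$, and $K_\alpha=8(1-\alpha)/\alpha$ will do.

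For $\alpha>1$, keep $a,b$ as above and put $c=d=\min(a,b)$. Then $D_\alpha\langle a,b|\emptyset\rangle=0$. As $\delta\to0$,

$$D_\alpha\langle a,b|cd\rangle=O(\delta^2),\qquad D_\alpha\langle c,d|a\rangle=D_\alpha\langle c,d|b\rangle=O(\delta^{3-\alpha}),$$

whereas

$$\alpha(\alpha-1)\,D_\alpha\langle c,d|\emptyset\rangle=\delta^{4-2\alpha}+(1-\delta^2)^{2-\alpha}-1\sim\delta^{4-2\alpha}.$$

The ratio of the two sums is therefore unbounded.

For $\alpha\le0$, the number $D_\alpha(t)$ is finite iff $p$ and $q$ have the same support. Take the uniform measure on the six binary quadruples with $c\le a\le d$ and $c\le b\le d$. The supports agree for all four triplets of $L$. They differ for $\langle c,d|\emptyset\rangle$, since the value $(c,d)=(1,0)$ is missing. ∎

It remains to show that the term $\pi$ is needed. The next lemma lets $c$ and $d$ jointly learn a function of $a$ without disturbing (11). It is modelled on the private simultaneous messages of Feige, Kilian and Naor [4].

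*Lemma 4.* Let finite-valued $a,b,c,d$ satisfy (11), let $f=f(a)$ take the values $\pm1$, and let $\eta>0$. On an extension of the probability space there are finite-valued $X,Y,U,V$ such that:

(i) $(a,X),(b,Y),(c,U),(d,V)$ satisfy (11);

(ii) some function of $(U,V)$ equals $f$ with probability at least $1-\eta$;

(iii) each of $(X,Y)$, $U$ and $V$ is independent of $(a,b,c,d)$.

*Proof.* We begin with a functional representation of $f$ (see [3]). Let $r$ be a table of signs indexed by the possible values of $(b,c,d)$. Its entry at the actual value is $f$. Every other entry is drawn independently from the conditional law of $f$ given the corresponding value. Then $r$ is independent of $(b,c,d)$.

Put $s=(b,c,r)$, with values in a finite set $S$. The variables $s$ and $d$ are independent given $b$. Moreover $f=\psi(s,d)$ for an everywhere defined function $\psi$ with values $\pm1$.

Let $\epsilon=1/(10|S|)$. Given $(a,b,c,d,r)$, draw signs $x,u,v$ and a vector $y\in\{\pm1\}^S$ whose density with respect to the uniform distribution is

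$$g=(1+\epsilon u\,y_s)\Big(1+\epsilon v\sum_{s'\in S}\psi(s',d)\,y_{s'}\Big)+\epsilon x(u+fv).\tag{12}$$

We have $g\ge0.9^2-0.2>0$. The averages of $g$ are as follows.

- The average over $(u,v)$ is 1.
- The average over $x$ is the first product in (12).
- The average over $y$ is $1+\epsilon^2fuv+\epsilon x(u+fv)=(1+\epsilon xu)(1+\epsilon fxv)$.

Let $X,Y,U,V$ consist of $n$ such draws, independent given $(a,b,c,d,r)$.

By the first average, $(X,Y)$ is uniform and independent of the old variables. So $(a,X)$ is independent of $(b,Y)$.

By the second, the probability function of $(s,d,Y,U,V)$ is a function of $(s,Y,U)$ times a function of $(b,d,Y,V)$. Summing over $r$ shows that $(c,U)$ and $(d,V)$ are independent given $(b,Y)$.

By the third, the probability function of $(a,c,d,X,U,V)$ is a function of $(a,c,X,U)$ times a function of $(a,d,X,V)$. This completes (i).

The third average also shows that each of $U$ and $V$ is uniform given the old variables, which completes (iii). Finally, it shows that $uv$ has conditional mean $\epsilon^2f$. So for large $n$ the sign of $\sum u_iv_i$ satisfies (ii). ∎

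**Proposition 4.** *There is a probability measure on a product of four standard Borel spaces for which all triplets of $L$ hold and all triplets of $R$ fail. The coefficient 5 in (5) cannot be replaced by a number less than 4.*

*Proof.* Let $(a_0,b_0,c_0,d_0)$ be the first example in the proof of Proposition 3. Given $(a_k,b_k,c_k,d_k)$, apply Lemma 4 with $\eta=2^{-k-1}$ successively to each of the finitely many sign functions of $a_k$. Call the result $(a_{k+1},b_{k+1},c_{k+1},d_{k+1})$. By Kolmogorov's extension theorem all stages can be realized on one probability space. Let $a=(a_k)_{k\ge0}$, and define $b,c,d$ likewise.

Clearly $a$ and $b$ are independent. For $l\ge k$, the variables $c_k$ and $d_k$ are independent given $a_l$. By martingale convergence they are independent given $a$. Hence $\langle c,d|a\rangle$ holds, and similarly $\langle c,d|b\rangle$.

Every sign function of $a_k$ is treated at every later stage. It is thus a limit in probability of functions of $(c,d)$. So $a$ is almost surely a function of $(c,d)$, and $\langle a,b|cd\rangle$ holds.

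The triplet $\langle c,d|\emptyset\rangle$ fails because $c_0$ and $d_0$ are dependent. By (iii), the whole sequence of variables appended to $a_0$ and $b_0$ is independent of the initial quadruple. So the conditional law of $(c_0,d_0)$ given $(a,b)$ is the same as given $(a_0,b_0)$, and $\langle c,d|ab\rangle$ fails. The same argument, applied to the variables appended to $c_0$ or to $d_0$, shows that $\langle a,b|c\rangle$ and $\langle a,b|d\rangle$ fail.

For $n$ independent copies of this measure, $\sum_Lh_\alpha=0$ and $\sum_Rh_\alpha\to4$, while $\pi\le1$. ∎

In this example $P^{ab}$ is a product measure. So absolute continuity for the pair $AB$ does not suffice for (A.3), and by symmetry neither does that for $CD$. Of the six pairs, exactly $AC$, $AD$, $BC$ and $BD$ suffice singly.

The example also shows that Proposition 2b fails for every partition having a block with four or more elements. It is enough to place the example inside that block and make the other variables constant.

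## 6. Application to the axioms of CIR's

*Consequence 1.* If $\pi=0$, then

$$\sum_{t\in R}v(t)^2\le16\sum_{t\in L}v(t),$$

and the same holds with $L$ and $R$ exchanged. In particular, if $v(t)\le\varepsilon$ for all triplets on one side of (A.3), then $v(t)\le8\sqrt\varepsilon$ for all triplets on the other. The exponent $\frac12$ is optimal.

*Proof.* Combine (2) with Propositions 1 and 3b. ∎

*Remark 1.* Measuring the distance to the conditional product loses only a constant factor against the distance to an arbitrary measure satisfying $t=\langle A,B|C\rangle$. Let $\rho$ be the total variation or the Hellinger metric, and let $Q$ satisfy $t$ with $\rho(P^{ABC},Q)=\delta$. Let $K$ and $K'$ be the kernels of $x_B$ given $x_C$ under $P$ and $Q$. Then

$$\rho(P^{AC}*K,\,P^{AC}*K')=\rho(P^C*K,\,P^C*K')\le2\delta,\qquad\rho(P^{AC}*K',\,Q)\le\delta .$$

Hence $\rho(P^{ABC},P_t)\le4\delta$.

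For exact statements the assumption on the spaces can be removed.

*Consequence 2.* Let $P$ be a probability measure on a finite product of arbitrary measurable spaces.

a) The axiom (A.3) holds if $P^{EF}\ll P^E\times P^F$ for at least one choice of $E\in\{A,B\}$ and $F\in\{C,D\}$.

b) If $P$ is marginally continuous and (7) is valid, then the triplets of $\mathcal S$ hold whenever those of $\mathcal T$ do.

c) If $P\ll\prod_jP^{N_j}$ for a partition into sets with at most three elements, then the CIR of $P$ is structural. That is, it equals $\{t:\Delta_tm=0\}$ for some real supermodular function $m$.

*Proof.* Conditional independence is now understood as factorization of conditional probabilities, as in [12]. We first reduce to standard Borel spaces.

Choose countable algebras $\mathcal G_i^0\subset\mathcal G_i^1\subset\cdots$ of measurable subsets of $X_i$ as follows. The $\mathcal G_i^0$ contain the sides of rectangles witnessing the failure of each triplet that fails. For every rectangle with sides in the $\mathcal G_i^k$ and every $J\subset N$, some version of its conditional probability given $x_J$ is measurable with respect to $\bigotimes_{i\in J}\sigma(\mathcal G_i^{k+1})$. This can be arranged because a real measurable function on a product involves only countably many rectangles.

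Map $X_i$ into $\{0,1\}^{\mathbb N}$ by the indicators of the sets in $\bigcup_k\mathcal G_i^k$. The conditional probabilities of the rectangles just considered are unchanged, so the image of $P$ has the same CIR. Absolute continuity with respect to a product of marginals also passes to the image.

Now a) and b) follow from Propositions 1 and 2a.

For c), let $\mathcal T$ be the CIR, and let $\Phi$ be the cone of supermodular $m$ with $\Delta_tm=0$ for all $t\in\mathcal T$. Suppose that $\Delta_s$ vanishes on $\Phi$. By Farkas' lemma some inequality $I(s)\le b\sum_{\mathcal T}I(t)$ is of Shannon type, so $s\in\mathcal T$ by Proposition 2b. Thus for each $s\notin\mathcal T$ there is $m_s\in\Phi$ with $\Delta_sm_s>0$. Take $m=\sum m_s$. ∎

The rules obtainable from linear information inequalities can now be described by their stability.

*Consequence 3.* For a triplet $s$ and a set of triplets $\mathcal T$, the following conditions are equivalent:

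(a) the inequality $I(s)\le b\sum_{\mathcal T}I(t)$ is valid for some $b$;

(b) there is $K$ such that $h_\alpha(s)\le K\sum_{\mathcal T}h_\alpha(t)$ for all marginally continuous $P$ and all $\alpha\in[\frac12,1)$.

*Proof.* Proposition 2a shows that (a) implies (b). Conversely, on finite spaces $h_\alpha(t)/(1-\alpha)\to I(t)$ as $\alpha\to1$. ∎

*Remark 2.* The validity of an axiom on finite spaces does not by itself give stability independent of the spaces. On finite spaces, (11) together with $\langle a,b|c\rangle$ implies $\langle c,d|\emptyset\rangle$ [15]. Consider, however, the following variant of an example from [5].

Over a field with $q$ elements, choose uniformly and independently a polynomial $c(z)$ of degree at most one, a pair $x\ne y$, and $\lambda\ne0$. Put

$$a=(x,c(x)),\qquad b=(y,c(y)),\qquad d(z)=c(z)+\lambda(z-x)(z-y).$$

Each of the four premises has $v=1/q$. But $d-c$ always has two distinct roots, an event of probability $(q-1)/(2q)$ under $P^c\times P^d$. So $v\langle c,d|\emptyset\rangle>\frac12$ for every $q$.

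Two questions are left open.

*Problem 1.* What is the least factor that can replace 8 in (5) when $\pi=0$ and $\alpha=\frac12$? It lies between 4 and 8.

*Problem 2.* Does (5) hold without the term $5\pi$ if one assumes only that $w_t>0$ almost surely for the eight triplets of $L\cup R$?
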